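# Edge Recovery from Second Moments in Finite-State Mixed Graphical Models, with a Sharp Threshold for Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximate likelihood estimators of mixed graphical models use the data only through first and second moments, and they can select wrong edges when the graph has cycles. We study when a polynomial-time estimator based on these moments can succeed. Consider models on $p$ finite-state nodes with bounded degree, bounded parameters and edge strengths bounded away from zero. We recover the graph in randomized polynomial time from moments with entrywise error at most a small multiple of $p^{-1/2}$, provided that the true model has bounded susceptibility. This means that the worst-case conditional log odds ratios between any one node and the others have a bounded sum. Cycles are unrestricted. For Ising models with maximum degree $d\ge3$, couplings at most $\beta$ in absolute value and bounded fields, the condition holds whenever $(d-1)\tanh\beta<1$. When $(d-1)\tanh\beta>1$, there is a constant minimum edge strength for which polynomial-time recovery is impossible unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, even from moments with error $\exp(-p^c)$. The running time of our estimator has a large exponent, so the results are theoretical.

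**Keywords** Approximate likelihood · Computational threshold · Correlation decay · Maximum entropy · Mixed graphical model

## 1 Introduction

Genomic networks connect features of several types, such as binary mutations, categorical genotypes and counts. Pairwise exponential Markov random fields describe these features in one model [18, 23, 31]. The first and second moments of the node statistics are sufficient for this model. They are also easy to store and to share between studies. It is therefore natural to ask whether the graph can be computed from them.

Park et al. [23] and Liu and Zhang [19] estimated the graph from these moments by replacing the entropy with a Gaussian bound. Loh and Wainwright [21] showed that the inverse covariance matrix of a binary model reflects the graph on trees, but need not do so on cycles. Liu and Zhang [20] displayed a four-cycle on which the approximate likelihood fails, and adopted the pseudo-likelihood, which needs the individual observations. Given those observations, bounded-degree models can be learned in polynomial time from $O(\log p)$ samples at any fixed interaction strength [5, 17]. This leaves open whether the failure on cycles belongs to the Gaussian bound or to every efficient use of second moments.

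Partial answers are known for Ising models with degree $d$ and couplings at most $\beta$. Bento and Montanari [3] showed that thresholding correlations works for homogeneous ferromagnets when $\tanh\beta<1/(2d)$. They also observed that several simple algorithms break down at strengths related to, but different from, the phase transition. Domke [11] maximized the likelihood over convex sets of rapidly mixing parameters, an approach that covers $d\beta<1$. Jayakumar et al. [15] recovered the graph from moments whose order grows with the total interaction strength and with the logarithm of the inverse weakest coupling, and asked for the lowest sufficient order. In the other direction, Montanari [22] and Bresler et al. [6] proved that computing node potentials from node means is hard. Their results do not concern graph recovery from all pairwise moments.

In this paper, we show that second moments suffice for finite-state models with bounded degree, bounded parameters and non-vanishing edges, as long as the true model has bounded susceptibility. For Ising models with bounded fields, we then locate the computational threshold for every $d\ge3$, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. It is $(d-1)\tanh\beta=1$, the uniqueness threshold of the $d$-regular tree, which also governs the approximation of partition functions [28, 30].

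Being able to sample from the true model does not settle the positive part. The likelihood is concave, but the set of sparse models on which it can be evaluated is not convex. For instance, averaging $d$-regular ferromagnets gives a Curie–Weiss model that is ordered once $d\beta>1$. Our estimator uses a convex entropy relaxation that needs to be accurate only at the truth. It then recenters this relaxation repeatedly, and halves the error in each round. The relaxation builds on conditional entropy decompositions [13] and their use in convex hierarchies [24]. Estimation with convex surrogates was studied by Wainwright [29].

Section 2 introduces the model and the relaxation. Section 3 states the assumptions and results, and Section 4 gives the algorithm. Section 5 discusses limitations. All proofs are in the Supplementary Information.

## 2 Structural Learning of Mixed Graphical Models from Second Moments

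### 2.1 Pairwise Exponential Markov Random Field

Each node $r\in V=\{1,\dots,p\}$ has a known type from a fixed finite list. A type consists of a finite state space containing $0$, a function $C_r$, and a statistic $B_r$ whose values span $\mathbb R^{m_r}$, with $B_r(0)=0$. The binary, categorical and truncated Poisson nodes of [20] are examples. The joint distribution is

$$P_\theta(x)=\exp\Big\{\langle\theta,T(x)\rangle+\sum_rC_r(x_r)-A(\theta)\Big\},\qquad T(x)=\big((B_r(x_r))_r,\ (B_r(x_r)B_s(x_s)^\top)_{r<s}\big).$$

The graph $E(\theta)$ consists of the pairs with $\theta_{rs}\neq0$. We write $\mu(\theta)=\mathbb E_\theta T$, and $E^*=E(\theta^*)$ for the true graph. The estimator receives only a vector $\hat\mu$ and a number $\varepsilon$ with

$$\|\hat\mu-\mu(\theta^*)\|_\infty\le\varepsilon. \tag{1}$$

Norms of matrices are taken entrywise. A coordinate *touches* $r$ if it belongs to $\theta_r$ or to some $\theta_{rs}$. To *delete* a node set $W$ is to set all coordinates touching $W$ to zero, and the result is written $\theta\setminus W$. Under $\theta\setminus W$ the nodes of $W$ are isolated, and the other nodes have law $P_\theta(\cdot\mid X_W=0)$.

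### 2.2 Approximate Likelihood Through Local Entropies

Among distributions with moments $\mu(\theta^*)$, the true one has the largest entropy relative to the base measure. With the moments held fixed, adding $\langle\theta^*,\mathbb ET\rangle$ to the entropy does not change the maximizer. The problem is thus a restriction of the variational formula for $A(\theta^*)$. A concave entropy bound that is nearly tight for this one model will serve, however loose it is for other parameters.

Fix a radius $R$, and put $k=(2d)^{R+1}+d$. Let $b>0$ be the lower bound on conditional probabilities specified in Sect. 4.2. Let $\mathcal P$ be the polytope of *pseudo-marginals* $\nu=(\nu_I)$, indexed by the node sets with $|I|\le(k+1)^2$. Each $\nu_I$ is a distribution of $X_I$ with all probabilities at least $b^{|I|}$, and these distributions agree on intersections. They need not come from a joint distribution. For $v\notin S$, define

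$$D_v^S(\nu\|\theta)=\mathbb E_\nu\log\frac{\nu(X_v\mid X_S)}{P_\theta(X_v\mid X_S)} .$$

This is nonnegative and convex in $\nu$.

Let $\theta'$ be a reference parameter and $\mathcal O$ a family of orderings of $V$. For an ordering $\prec$, let $\mathcal S(\prec,v)$ consist of the sets of at most $k$ predecessors of $v$ that include every predecessor within distance $R$ of $v$ in $E(\theta')$. Put

$$G_{\theta'}(\nu)=\frac1{|\mathcal O|}\sum_{\prec\in\mathcal O}\ \sum_{v}\ \max_{S\in\mathcal S(\prec,v)}D_v^S(\nu\|\theta').$$

The maximum over $S$ removes the need to know the true neighborhoods. Our relaxation is the convex program

$$\min_{\nu\in\mathcal P}\ G_{\theta'}(\nu)+\eta^{-1}\|\mathbb E_\nu T-\hat\mu\|_{\rm m}^2, \tag{2}$$

where

$$\|z\|_{\rm m}^2=\sum_r\|z_r\|_2^2+\max_{\text{matchings }\mathcal M}\ \sum_{(r,s)\in\mathcal M}\|z_{rs}\|_2^2 .$$

## 3 Consistency of Edge Recovery

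### 3.1 Assumptions

**Assumption 1** (*Sparsity and boundedness*) The graph $E^*$ has maximum degree at most $d$, and $\|\theta^*\|_\infty\le H$.

**Assumption 2** (*Edge strength*) Every $(r,s)\in E^*$ has $\|\theta^*_{rs}\|_\infty\ge\alpha>0$.

For $r\ne s$, let $\kappa_\theta(r,s)$ be the largest conditional log odds ratio between $X_r$ and $X_s$:

$$\kappa_\theta(r,s)=\max\ \log\frac{P_\theta(x_r,x_s\mid x_S)\,P_\theta(x_r',x_s'\mid x_S)}{P_\theta(x_r,x_s'\mid x_S)\,P_\theta(x_r',x_s\mid x_S)} .$$

The maximum is over all $S\subseteq V\setminus\{r,s\}$ and all states. The *susceptibility* is $\chi(\theta)=\max_r\sum_{s\ne r}\kappa_\theta(r,s)$.

**Assumption 3** (*Bounded susceptibility*) $\chi(\theta^*)\le M$.

These conditions concern the true model alone. They involve no irrepresentability or girth condition, and adjacent nodes may be uncorrelated.

We write an Ising model on $\{-1,1\}^p$ as $P(x)\propto\exp(\sum_{r<s}J_{rs}x_rx_s+\sum_rh_rx_r)$. At bounded degree, recoding the states as $0$ and $1$ affects only the constants in Assumptions 1 and 2 and in (1).

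**Proposition 1** *Under Assumption 1, each of the following conditions implies Assumption 3 with $M$ independent of $p$.*

1. *The model is an Ising model with $|J_{rs}|\le\beta$ and $(d-1)\tanh\beta<1$.*
2. *The model is an Ising model with $J_{rs}\ge0$, and $\max_r\sum_s\mathbb E[X_rX_s]$ is bounded in the zero-field model with the same couplings. This includes finite subgraphs of $\mathbb Z^D$ with couplings at most any fixed subcritical value and fields of either sign.*
3. *The node types are arbitrary, and Dobrushin's condition $\max_r\sum_sc_{rs}\le c_0<1$ holds. Here $c_{rs}$ is the largest total variation change in the full conditional law of $X_r$ caused by changing $x_s$.*

### 3.2 Edge Selection Consistency Results

**Theorem 1** *Fix the list of node types and the constants $d,H,\alpha,M$. There are a constant $C$ and a randomized algorithm with the following property. Suppose that Assumptions 1–3 hold and that $\hat\mu$ satisfies (1) with $0<\varepsilon\le1$. The algorithm runs in time polynomial in $p$ and $1/\varepsilon$, and with probability at least $1-1/p$ its output $\hat\theta$ satisfies:*

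1. *Consistency:* $\|\hat\theta-\theta^*\|_2\le C\sqrt p\,\varepsilon$.
2. *Edge selection consistency:* $|E(\hat\theta)\triangle E^*|\le Cp\,\varepsilon^2$.

*In particular, $E(\hat\theta)=E^*$ when $Cp\,\varepsilon^2<1$.*

By Hoeffding's inequality, the empirical moments of $n$ observations satisfy (1) with $\varepsilon=O(\sqrt{\log p/n})$, with probability at least $1-1/p$. The number of wrong edges is then $O(p\log p/n)$, and $O(p\log p)$ observations give exact recovery.

Let $\mathcal I(d,\beta,\alpha,\bar h)$ be the class of Ising models with maximum degree at most $d$, with $\alpha\le|J_{rs}|\le\beta$ on edges, and with $|h_r|\le\bar h$.

**Theorem 2** *Let $d\ge3$ and $\beta,\bar h>0$.*

1. *Suppose that $(d-1)\tanh\beta<1$. For every $\alpha>0$ there is $c>0$ such that the graph of every model in $\mathcal I(d,\beta,\alpha,\bar h)$ can be recovered in randomized polynomial time from first and second moments with entrywise error at most $cp^{-1/2}$.*
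2. *Suppose that $(d-1)\tanh\beta>1$. There are $\alpha,c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no randomized algorithm with running time polynomial in $p$ recovers the graph, with probability at least $2/3$, for every model in $\mathcal I(d,\beta,\alpha,\bar h)$ and every input within entrywise error $\exp(-p^c)$ of its first and second moments.*

Thus cycles do not prevent efficient recovery from second moments, whereas long-range order can. In the second regime the moments still determine the graph, and $O(\log p)$ individual observations reveal it in polynomial time [5, 17]. The loss from summarizing the data is computational.

## 4 Algorithm

### 4.1 Iterated Entropy Relaxation

The algorithm needs a local test for bounded susceptibility. Let $\theta$ be supported on a graph $E$ of maximum degree at most $d$, and let $\ell_1<\ell_2$ be constants. Take $w\neq v$ within distance $\ell_1$ of $v$. Consider two conditioning events that both fix $X_w$, all nodes farther than $\ell_2$ from $v$, and a set $S$ of further nodes, and that agree on $S$. Let $\kappa^{\rm loc}(v,w)$ be the largest difference in a log odds of $X_v$ between two such events. The *score* of $v$ is

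$$s_v(\theta,E)=C_0\min_{1\le j\le\ell_1}\ \sum_{w:\,\operatorname{dist}(v,w)=j}\kappa^{\rm loc}(v,w),\qquad C_0=4/b^2 .$$

It depends only on the coordinates touching the ball of radius $\ell_2$ around $v$, so it can be computed by enumeration.

Start from $\theta^0=0$. Given $\theta^t$, perform the following steps.

1. **Refit.** Let $\theta'$ minimize $A(\theta)-\langle\theta,\hat\mu\rangle$ over parameters supported on $E(\theta^t)$ with $\|\theta-\theta^t\|_\infty\le\delta$.
2. **Relax.** Let $\hat\nu$ solve (2) with reference $\theta'$.
3. **Regress.** For each $v$, maximize the $\hat\nu$-expected log conditional likelihood of $X_v$ over neighborhoods of size at most $d$ and parameters with entries in $[-H-1,H+1]$. For $r<s$, take the block $(r,s)$ from the regression at $r$.
4. **Prune.** Clip all entries to $[-H,H]$. Set to zero each edge block with $\|\theta_{rs}\|_\infty<\alpha/2$. Delete the nodes of degree greater than $d$. Compute the scores in the resulting graph, and delete the nodes with score greater than $1/2$. The result is $\theta^{t+1}$.

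The output is the iterate after $O(\log(2/\varepsilon))$ rounds. Step 3 is a pseudo-likelihood fit in which the solution of the entropy relaxation stands in for the data.

### 4.2 Selection of Tuning Parameters

Choose a rational $b>0$ that bounds from below every single-node conditional probability in every model with degree at most $2d$ and $\|\theta\|_\infty\le H+1$. Lemma 2 then determines $\ell_1,\ell_2$ and $\delta$. Next take $\eta$ small enough, and finally take $R$ large enough in terms of $\eta$. None of these depends on $p$ or $\varepsilon$.

The family $\mathcal O$ consists of $O(\log p)$ independent uniform orderings. By a Chernoff bound and a union bound, with probability at least $1-1/(2p)$,

$$\text{each node follows any given set of at most }2d\text{ other nodes in at least a fraction }\tfrac1{4d+2}\text{ of }\mathcal O. \tag{3}$$

## 5 Conclusion and Discussion

Under Assumptions 1–3, an estimator based on second moments can be edge selection consistent on arbitrary cyclic graphs and run in polynomial time. For bounded-degree Ising models with bounded fields, this is possible throughout the tree uniqueness region. Beyond that region it is impossible in the worst case, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. With several biological conditions, Theorem 1 applies to the moments of each condition separately. It does not borrow strength between them.

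Several limitations remain. The exponent of the running time is very large, and we report no numerical study. Exact recovery uses $O(p\log p)$ observations, and we do not know whether $O(\log p)$ would suffice for such an estimator. Continuous and unbounded nodes are not covered, nor is the critical case $(d-1)\tanh\beta=1$. Finally, the lower bound concerns algorithms that tolerate an arbitrary error of size $\exp(-p^c)$. It does not exclude algorithms that exploit the exact arithmetic structure of an empirical moment matrix.

## Supplementary Information

## A Proof of Theorem 1

Constants $c,C>0$ depend only on the node types and on $d,H,\alpha,M$. They do not depend on $\eta$ or $R$. A *sparse set* of coordinates consists of all node coordinates and the edge blocks of a graph of maximum degree at most $2d$. Such a graph is a union of at most $4d$ matchings. Hence the $\ell_2$ norm of a vector $z$ on a sparse set is at most $C\|z\|_{\rm m}$.

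### A.1 Decay of Correlations

Changing $x_s$ in a conditioning event changes every log odds of $X_r$ by at most $\kappa(r,s)$. It therefore changes every log probability of $X_r$ by at most the same amount. Let $I,N,S$ be disjoint, and let $Q,Q'$ be any two averages over $y$ of $P(x_I\mid x_S,X_N=y)$. Using the chain rule and changing one coordinate of $y$ at a time, we get

$$|\log Q-\log Q'|\le\sum_{r\in I,\ s\in N}\kappa(r,s). \tag{4}$$

Since deletion amounts to conditioning on the state $0$, we also have $\kappa_{\theta\setminus W}\le\kappa_\theta$.

The first lemma is a finite-size criterion in the manner of Simon [26] and Dobrushin and Shlosman [10].

**Lemma 1** *Let $\theta$ be supported on a graph of maximum degree at most $d$, with $\|\theta\|_\infty\le H+1$. Suppose that each $v$ has a radius $j\in\{1,\dots,\ell\}$ with $C_0\sum_{\operatorname{dist}(v,w)=j}\kappa(v,w)\le3/4$. Then, for all $R\ge0$,*

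$$t_\theta(R):=\max_v\sum_{u:\,\operatorname{dist}(u,v)>R}\kappa(u,v)\le C_\ell\,(3/4)^{R/\ell}.$$

*The hypothesis holds whenever $\ell\ge\max\{1,2C_0\chi(\theta)\}$.*

*Proof* Let $\operatorname{dist}(u,v)>j$, and condition on any $x_S$ with $u,v\notin S$. Reveal the remaining nodes of the sphere of radius $j$ around $v$ one at a time. Consider the Doob martingales of $\mathbb 1\{X_v=x_v\}$ and $\mathbb 1\{X_u=x_u\}$. By (4), their increments at $w$ are bounded by $\kappa(v,w)$ and $\kappa(w,u)$. Given the whole sphere, $X_u$ and $X_v$ are independent. The covariance of the two indicators is therefore at most $\sum_w\kappa(v,w)\kappa(w,u)$ in absolute value.

Both the joint probability and the product of the marginal probabilities are at least $b^2$. It follows that

$$\kappa(v,u)\le C_0\sum_{\operatorname{dist}(v,w)=j}\kappa(v,w)\kappa(w,u).$$

Summing over $u$ gives $t_\theta(R)\le\frac34t_\theta(R-\ell)$ for $R\ge\ell$. Each $\kappa(u,v)$ is at most $4\log(1/b)$, so $t_\theta(0)\le C_\ell'+t_\theta(\ell)\le C'_\ell+\frac34t_\theta(0)$. This proves the bound. The last statement follows from the pigeonhole principle. ∎

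Call $\theta$ *regular* if its degree is at most $d$, $\|\theta\|_\infty\le H+1$ and $\chi(\theta)\le M'$. Call $\theta$ *admissible* if three conditions hold: $\|\theta\|_\infty\le H$; each edge has $\|\theta_{rs}\|_\infty\ge\alpha/2$; and every parameter supported on $E(\theta)$ within $\ell_\infty$ distance $\delta$ of $\theta$ is regular.

**Lemma 2** *The constants $\ell_1,\ell_2,M'$ and $\delta\le\min\{1,\alpha/8\}$ can be chosen so that $0$ and $\theta^*$ are admissible, and so that Step 4 maps any $\theta$ to an admissible $\Pi(\theta)$ with*

$$\|\Pi(\theta)-\theta^*\|_2\le C\|\theta-\theta^*\|_2 .$$

*Proof* A log odds of a mixture lies between the extreme log odds of its components. Hence $\kappa\le\kappa^{\rm loc}$. Changing the nodes outside the ball one at a time gives $\kappa^{\rm loc}\le\kappa+t_\theta(\ell_2)$.

Take $\ell_1=\lceil8C_0M\rceil+1$. In the true model, each node has a sphere of radius at most $\ell_1$ on which $C_0\sum\kappa\le1/8$. By Lemma 1, we can choose $\ell_2$ so large that $s_v(\theta^*,E^*)\le1/4$ for all $v$.

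Scores are Lipschitz in the $\ell_\infty$ norm, because they involve a bounded number of nodes. Choose $\delta$ so that a perturbation of size $\delta$ changes a score by at most $1/8$. If all scores are at most $3/4$, Lemma 1 bounds $\chi$ by a constant, which we take as $M'$. Thus $0$ and $\theta^*$ are admissible.

With the graph used for distances held fixed, deleting nodes does not increase any score, and a deleted node has score zero. Hence $\Pi(\theta)$ is admissible. This remains true if scores are computed with error $1/8$.

Call a coordinate *wrong* if its error exceeds $\delta$. There are at most $\|\theta-\theta^*\|_2^2/\delta^2$ wrong coordinates. Clipping increases no error. Thresholding increases the error only on true edges that have a wrong coordinate.

Suppose that no wrong coordinate touches the ball of radius $\ell_2+1$ around $v$ in $E^*$. Then the thresholded graph agrees with $E^*$ at every node of that ball. None of these nodes has excess degree, and the score of $v$ is at most $3/8$. So $v$ is not deleted. The number of deleted nodes is therefore at most $C$ times the number of wrong coordinates. Each deleted node and each thresholded true edge adds at most $C$ to the squared error. ∎

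By Lemma 1, there is a function $t(R)\to0$ that bounds $t_\theta(R)$ for all regular $\theta$. The bound remains valid when distances are measured in any supergraph of $E(\theta)$.

### A.2 The Moment Map

Suppose that $\theta'$ and $\theta^\circ$ are regular and $\theta'\setminus W=\theta^\circ\setminus W$. Delete the nodes of $W$ one at a time from $\theta'$, and then restore them to reach $\theta^\circ$. This gives a *deletion path* of $2|W|$ steps through regular parameters.

Consider one step, between $\theta^1$ and $\theta^2=\theta^1\setminus\{w\}$. Let $N$ consist of $w$ and its neighbors in $E(\theta^1)$. The two models have the same conditional laws given $X_N$. By (4), for $I$ disjoint from $N\cup S$,

$$\Big|\log\frac{P_{\theta^1}(x_I\mid x_S)}{P_{\theta^2}(x_I\mid x_S)}\Big|\le\sum_{v\in I,\ u\in N}\kappa_{\theta^1}(u,v). \tag{5}$$

**Lemma 3**

1. *If $\theta$ and $\Delta$ are supported on a common sparse set and $\|\theta\|_\infty\le H+1$, then $\operatorname{Var}_\theta\langle\Delta,T\rangle\ge c\|\Delta\|_2^2$.*
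2. *If $\theta$ is regular, the covariance matrix between the restrictions of $T$ to two sparse sets has operator norm at most $C$.*
3. *If $\theta',\theta^\circ$ are regular and $\theta'\setminus W=\theta^\circ\setminus W$, then $\mu(\theta')-\mu(\theta^\circ)$ has $\ell_1$ norm at most $C|W|$ on every sparse set.*

*Proof* For part 1, partition $V$ into $C$ classes whose members are at mutual distance at least four. Fix a class, and condition on all nodes outside the closed neighborhoods of its members. These neighborhoods become independent, and $\langle\Delta,T\rangle$ becomes a sum of one function $f_v$ for each of them.

Every configuration of a neighborhood has probability at least $b^{2d+1}$, so $\operatorname{Var}f_v\ge c(\max f_v-\min f_v)^2$. Changing the state of $v$ from $0$ to $x_v$ changes $f_v$ by $\langle B_v(x_v),\Delta_v+\sum_u\Delta_{vu}B_u(x_u)\rangle$. Since the statistics span their spaces, $\operatorname{Var}f_v\ge c(\|\Delta_v\|_2^2+\sum_u\|\Delta_{vu}\|_2^2)$. Sum over the class, and take the best class.

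For part 2, let two statistics involve disjoint node sets $I$ and $N$. By (4), their covariance is at most $C\sum_{r\in I,s\in N}\kappa(r,s)$ in absolute value. Each statistic shares a node with at most $C$ statistics of a sparse set. All absolute row and column sums are therefore bounded.

For part 3, apply (5) with $S=\emptyset$. The statistics that avoid $N$ change by at most $C$ in total at each step. At most $C$ statistics meet $N$, and each is bounded. ∎

### A.3 The Refit Leaves an Almost Sparse Error

Let $\theta^t$ be admissible, and let $0<\eta\le1/2$. Put

$$\xi=\hat\mu-\mu(\theta^*),\qquad \omega=\max\{\|\theta^t-\theta^*\|_2,\ \sqrt p\,\varepsilon/\eta\}.$$

Then $\|\xi\|_{\rm m}\le C\eta\omega$. The refit need not reduce the error. It does, however, place all but $O(\eta\omega)$ of it on few nodes.

**Lemma 4** *There is $\tau=\tau(\eta)>0$ with the following property. There exist a node set $W$ and a parameter $\theta^\circ$ supported on $E^*$ such that $\theta^\circ\setminus W=\theta'\setminus W$ and*

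$$\|\theta^\circ-\theta^*\|_\infty\le\delta,\quad\|\theta^\circ-\theta^*\|_2\le C\eta\omega,\quad\|\theta^\circ-\theta'\|_2\le C\omega,\quad|W|\le C\omega^2/\tau^2 .$$

*Proof* Let $\mathcal L(\theta)=A(\theta)-\langle\theta,\mu(\theta^*)\rangle$. We first claim that $\mathcal L(\theta^t)-\mathcal L(\theta^*)\le C\omega^2$.

Starting from $\theta^*$, move to their values in $\theta^t$ those node and true-edge coordinates whose error is at most $\delta$. This segment is regular, so the cost is at most $C\omega^2$ by Lemma 3(2). Each remaining discrepancy exceeds $\delta$ or lies in a false edge of size at least $\alpha/2$. There are at most $C\omega^2$ of them, and the partial derivatives of $\mathcal L$ are bounded. This proves the claim.

Optimality of $\theta'$ gives $\mathcal L(\theta')-\mathcal L(\theta^t)\le\langle\theta'-\theta^t,\xi\rangle$. Lemma 3(1) gives $\mathcal L(\theta')-\mathcal L(\theta^*)\ge c\|\theta'-\theta^*\|_2^2$. Together with the claim, these imply

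$$\|\theta'-\theta^*\|_2\le C\omega. \tag{6}$$

Among the coordinates optimized in Step 1, the gradient $\mu(\theta')-\hat\mu$ vanishes except where $|\theta'-\theta^t|=\delta$. There are at most $C\omega^2$ exceptions by (6). On the optimized coordinates we therefore have

$$\|\mu(\theta')-\hat\mu\|_1\le C\omega^2. \tag{7}$$

Define $\tau_1=\delta$ and $\tau_{j+1}=\eta^2\tau_j^2$, and let $\tau=\tau_{\lceil\eta^{-2}\rceil}$. By (6) and the pigeonhole principle, there is $j\le\lceil\eta^{-2}\rceil$ such that the entries of $\theta'-\theta^*$ with magnitude in $(\tau_{j+1},\tau_j]$ have $\ell_2$ norm at most $C\eta\omega$.

Let $W$ be the set of nodes touched by an entry of magnitude greater than $\tau_j$. Then $|W|\le C\omega^2/\tau_j^2$. Every edge of $E(\theta^t)\triangle E^*$ has an error of at least $\alpha/2-\delta>\tau_j$, so it touches $W$. Let $\theta^\circ$ equal $\theta^*$ on the coordinates touching $W$, and $\theta'$ elsewhere. All assertions now hold except possibly the bound on $\|\theta^\circ-\theta^*\|_2$.

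Write $\theta^\circ-\theta^*=\Delta_1+\Delta_2$, where $\|\Delta_1\|_2\le C\eta\omega$ and $\|\Delta_2\|_\infty\le\tau_{j+1}$. Both parts are supported on optimized coordinates. Let $F$ be the average Hessian of $A$ on the segment from $\theta^*$ to $\theta^\circ$, restricted to the node and true-edge coordinates. Lemma 3 gives $cI\preceq F\preceq CI$. On the support of $\Delta_2$,

$$F(\Delta_1+\Delta_2)=[\mu(\theta^\circ)-\mu(\theta')]+[\mu(\theta')-\hat\mu]+\xi .$$

By Lemma 3(3) and (7), the two bracketed terms have $\ell_1$ norm at most $C\omega^2/\tau_j^2$. Taking the inner product with $\Delta_2$ yields

$$c\|\Delta_2\|_2^2\le C\tau_{j+1}\omega^2/\tau_j^2+C\eta\omega\|\Delta_2\|_2=C\eta^2\omega^2+C\eta\omega\|\Delta_2\|_2 .$$

Hence $\|\Delta_2\|_2\le C\eta\omega$. ∎

### A.4 The Relaxation Repairs a Sparse Error

Let $\Gamma=E(\theta')\cup E^*$, which has degree at most $2d$. Write $P^\circ=P_{\theta^\circ}$ and $P'=P_{\theta'}$, and identify $P^\circ$ with its marginals in $\mathcal P$. The point of the next lemma is that its error term is proportional to $|W|$ and does not involve $p$.

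**Lemma 5** *There are numbers $\epsilon_R\to0$, independent of $p$ and $\eta$, with the following property. Fix an ordering $\prec$. For each $v$, let $S_v\in\mathcal S(\prec,v)$ contain all predecessors of $v$ within distance $R$ in $\Gamma$. Then, for every $\nu\in\mathcal P$,*

$$\sum_vD_v^{S_v}(\nu\|\theta')-\sum_v\max_{S\in\mathcal S(\prec,v)}D_v^S(P^\circ\|\theta')\ \ge\ \sum_vD_v^{S_v}(\nu\|\theta^\circ)+\langle\theta^\circ-\theta',\mathbb E_\nu T-\mu(\theta^\circ)\rangle-\epsilon_R|W| .$$

*Proof* Fix $0\le R_1<R$, and put

$$e_1=(d+1)\,t(R_1),\qquad e_2=(2d)^{R_1+2}\,t(R).$$

Consider a step $(\theta^1,\theta^2)$ of the deletion path, at the node $w$. Let

$$\lambda_v^S(x)=\log\frac{P_{\theta^1}(x_v\mid x_S)}{P_{\theta^2}(x_v\mid x_S)},$$

and let $V_v$ be the set of all predecessors of $v$. Call $v$ *near* if it is within distance $R_1+1$ of $w$ in $\Gamma$, and *far* otherwise. By (5),

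$$\sum_{v\text{ far}}\max_S\|\lambda_v^S\|_\infty\le e_1. \tag{8}$$

By (4), $\|\lambda_v^{S_v}-\lambda_v^{V_v}\|_\infty\le2t(R)$ for every $v$. The chain rule gives the exact identity

$$\sum_v\lambda_v^{V_v}=\langle\theta^1-\theta^2,T\rangle-A(\theta^1)+A(\theta^2).$$

Consequently the function

$$f=\sum_{v\text{ near}}\lambda_v^{S_v}-\langle\theta^1-\theta^2,T\rangle+A(\theta^1)-A(\theta^2)$$

satisfies $\|f\|_\infty\le e_1+2e_2$. It depends on at most $k(k+1)$ nodes, and $\nu$ gives a genuine distribution on those nodes. Hence $|\mathbb E_\nu f|\le e_1+2e_2$.

Add the far terms using (8), and sum over the $2|W|$ steps. This gives

$$\sum_v\big[D_v^{S_v}(\nu\|\theta')-D_v^{S_v}(\nu\|\theta^\circ)\big]\ge\langle\theta^\circ-\theta',\mathbb E_\nu T\rangle-A(\theta^\circ)+A(\theta')-4(e_1+e_2)|W| . \tag{9}$$

Next let $S\in\mathcal S(\prec,v)$. Conditioning reduces entropy under $P^\circ$. By (4), $\log P'(x_v\mid x_S)$ and $\log P'(x_v\mid x_{V_v})$ differ by at most $t(R)$. Thus

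$$D_v^S(P^\circ\|\theta')\le D_v^{V_v}(P^\circ\|\theta')+t(R).$$

Use this bound for the nodes within distance $R_1+1$ of $W$. Every other node is far at every step of the path. For these nodes, bound $D_v^S(P^\circ\|\theta')$ by the sum of $\|\lambda_v^S\|_\infty$ over the steps, and apply (8). The terms $D_v^{V_v}(P^\circ\|\theta')$ are nonnegative and sum to $\mathrm{KL}(P^\circ\|P')$. Therefore

$$\sum_v\max_SD_v^S(P^\circ\|\theta')\le\langle\theta^\circ-\theta',\mu(\theta^\circ)\rangle-A(\theta^\circ)+A(\theta')+(2e_1+e_2)|W| . \tag{10}$$

Subtract (10) from (9), and let $\epsilon_R$ be the minimum of $6(e_1+e_2)$ over $R_1<R$. Choosing first $R_1$ and then $R$ large shows that $\epsilon_R\to0$. ∎

**Lemma 6** *Choose $R$ with $\epsilon_R\le\eta\tau^2$, and suppose that (3) holds. Then the output $\tilde\theta$ of Step 3 satisfies $\|\tilde\theta-\theta^\circ\|_2^2\le C\eta\omega^2$.*

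*Proof* Let $N_v$ be the neighborhood of $v$ in $E^*$. Define

$$a_v=\max_{|U|\le d,\ v\notin U}D_v^{N_v\cup U}(\hat\nu\|\theta^\circ),$$

and let $U_v$ attain the maximum. For each ordering, let $S_v$ consist of the predecessors of $v$ that lie in $U_v$ or within distance $R$ of $v$ in $\Gamma$. Suppose that $v$ follows all of $N_v\cup U_v$. Then $D_v^{S_v}(\hat\nu\|\theta^\circ)\ge a_v$, by the Markov property of $P^\circ$ and because conditioning reduces entropy.

Put $z=\mathbb E_{\hat\nu}T-\hat\mu$ and $z^\circ=\mu(\theta^\circ)-\hat\mu$. Lemmas 3(2) and 4 give $\|z^\circ\|_{\rm m}\le C\eta\omega$. Average Lemma 5 over $\mathcal O$, and use (3) and the optimality of $\hat\nu$:

$$\begin{aligned}\frac1{4d+2}\sum_va_v&\le G_{\theta'}(\hat\nu)-G_{\theta'}(P^\circ)-\langle\theta^\circ-\theta',z-z^\circ\rangle+\epsilon_R|W|\\&\le\eta^{-1}\big(\|z^\circ\|_{\rm m}^2-\|z\|_{\rm m}^2\big)+C\omega\big(\|z\|_{\rm m}+\|z^\circ\|_{\rm m}\big)+C\eta\omega^2\\&\le C\eta\omega^2 .\end{aligned}$$

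Let $U$ be the neighborhood selected at $v$ in Step 3, and let $S=N_v\cup U$. The conditional law of $X_v$ under $\theta^\circ$ is a candidate in that regression. Hence both this law and the fitted law have expected divergence at most $a_v$ from $\hat\nu(\cdot\mid X_S)$.

Every configuration of $S$ has $\hat\nu$-probability at least $b^{2d}$. By Pinsker's inequality, the two laws differ by at most $C\sqrt{a_v}$ at every configuration. Their probabilities are at least $b$, so their log odds obey the same bound. Evaluate these log odds at the configurations with at most one nonzero node of $S$. Since the statistics span their spaces, all parameters of the regression are within $C\sqrt{a_v}$ of those of $\theta^\circ$. Sum the squares over $v$. ∎

### A.5 Convergence and Running Time

By Lemmas 2, 4 and 6, the next iterate is admissible and $\|\theta^{t+1}-\theta^*\|_2\le C\sqrt\eta\,\omega$. Fix $\eta$ with $C\sqrt\eta\le1/2$. Then

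$$\|\theta^{t+1}-\theta^*\|_2\le\tfrac12\max\{\|\theta^t-\theta^*\|_2,\ \sqrt p\,\varepsilon/\eta\}.$$

The initial error is at most $C\sqrt p$, which proves the first assertion. For an admissible output, each wrong edge contributes at least $\alpha^2/4$ to the squared error. This proves the second.

For the running time we use a theorem of Chen et al. [8]. For a positive spin system with bounded degree, conditional marginals bounded below, and bounded largest eigenvalue of the influence matrix under every conditioning, Glauber dynamics reaches total variation error $\zeta$ in $O(p\log(p/\zeta))$ steps. For regular $\theta$, inequality (4) bounds the absolute row sums of each influence matrix by $2M'$. So all marginals of bounded order can be estimated to any inverse polynomial accuracy in polynomial time, with inverse polynomial failure probability.

Step 1 minimizes a smooth, strongly convex function over a box of regular parameters, by Lemma 3. Projected gradient descent with sampled gradients finds the minimizer to $\ell_2$ accuracy $\varepsilon^2/p$. This preserves (6) and (7), which are all that the rest of Lemma 4 uses.

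Step 2 minimizes a Lipschitz convex function over an explicit polytope of polynomial size. Its subgradients are found by enumeration and maximum weight matching. Step 3 consists of polynomially many concave maximizations in bounded dimension. We allow an error $\varepsilon^2$ in each $\log P'(x_v\mid x_S)$ and in each optimal value. This adds $O(p\varepsilon^2)=O(\eta^2\omega^2)$ to the bound of Lemma 6, which is harmless. Step 4 is local. ∎

## B Proof of Proposition 1

For part 1 we use the recursion of Weitz [30]. Let $y_v$ be half the conditional log odds of $X_v$. Reverse the effect of $v$ on its neighbors $v_1,v_2,\dots$ one at a time. This gives

$$y_v=h_v+\sum_i\operatorname{artanh}(\tanh J_{vv_i}\tanh y_i).$$

Here $y_i$ is half the log odds of $v_i$ in the graph without $v$, with fields $J_{vv_j}$ added at $v_j$ for $j<i$ and $-J_{vv_j}$ for $j>i$. If $v_i$ is conditioned on, then $y_i=\pm\infty$.

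Each summand is $\tanh\beta$-Lipschitz in $y_i$, and its range has length at most $2\beta$. By induction on the number of nodes,

$$\kappa(v,u)\le4\beta\sum_\pi(\tanh\beta)^{|\pi|-1},$$

where $\pi$ ranges over the self-avoiding paths from $v$ to $u$. Therefore $\chi\le4\beta d/\{1-(d-1)\tanh\beta\}$.

For part 2, Ding et al. [9] proved that the covariance of two spins in a ferromagnet with arbitrary, possibly infinite, fields is at most their zero-field correlation. This covariance is also nonnegative. As in Lemma 1, $\kappa(r,s)$ is at most a constant times the largest conditional covariance, which gives the claim. The lattice example follows from Griffiths' inequality and the finiteness of the subcritical zero-field susceptibility [1].

For part 3, Dobrushin's comparison theorem [12, Theorem 8.20] bounds the total variation effect of $x_s$ on $X_r$, under any conditioning, by the $(r,s)$ entry of $\sum_{j\ge1}(c_{uv})^j$, where powers are matrix powers. Its row sums are at most $1/(1-c_0)$. The lower bound $b$ converts total variation to log odds. ∎

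## C Proof of Theorem 2

Part 1 follows from Theorem 1 and Proposition 1.

For part 2, let $\varphi$ be a 3-CNF formula with at most $L$ variables and clauses, where $L$ is large. We define a model on $\mathrm{poly}(L)$ nodes in which two marked nodes are adjacent exactly when $\varphi$ is unsatisfiable. We then compute its moments without knowing which case holds. An error is *negligible* if it is at most $\mathrm{poly}(L)2^{-L}$. Constants in this section depend only on $d,\beta,\bar h$.

The construction uses Barrington's theorem [2], Kilian's randomization [16], the idea of protecting a circuit against a few probes [14], and phase gadgets introduced by Sly [27]. Risteski and Vuong [25] embed circuits in nearly critical Ising models to prove hardness of a different learning problem.

### C.1 Two Laws with the Same Second Moments

Let $h=\bar h/2$ and $0<\rho<1$. On signs $(U,Y_1,Y_2)$, define

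$$P_0(u,y)\propto e^{hu}(1+\rho uy_1)(1+\rho uy_2),\qquad\bar U=U-\tanh h .$$

Then $\mathbb E_0\bar U=0$ and $\mathbb E_0[U\mid Y]=\tanh\{h+(Y_1+Y_2)\operatorname{artanh}\rho\}$. This function has a nonzero coefficient on $Y_1Y_2$, because $\tanh(h+x)+\tanh(h-x)<2\tanh h$ for $x\ne0$. So $1,Y_1,Y_2$ and $\mathbb E_0[U\mid Y]$ are linearly independent. Hence there is a function $g$ with

$$\mathbb E_0[g(Y)Z]=\mathbb E_0[\bar UZ]\qquad\text{for }Z\in\{1,U,Y_1,Y_2\}.$$

It is bounded uniformly for $\rho$ in a compact subinterval of $(0,1)$. Take a small constant $a>0$, with $a\|g\|_\infty^2\le1/2$, and define

$$Q_1=P_0(u,y)P_0(u',y')\,(1+a\,\bar u\bar u'),\qquad Q_2=P_0(u,y)P_0(u',y')\,\{1+a\,g(y)g(y')\}.$$

These are probability distributions with the same first and second moments. The last factor of $Q_1$ is an Ising edge between $U$ and $U'$ with coupling $J_0=a+O(a^2)$, together with fields of size $O(a)$. The last factor of $Q_2$ involves neither marked variable.

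### C.2 A Constraint System That Hides Its Input

Put $w(y,y')=\lfloor2^L\{1+a\,g(y)g(y')\}\rfloor$. For $s\in\{0,1\}^L$ and an integer $z$ with $L+2$ bits, let

$$F=\big[\varphi(s)\text{ and }1\le z\le w(y,y')\big]\ \text{ or }\ \big[s=0\text{ and }z=0\big].$$

Given $(y,y')$, the number of accepted pairs $(s,z)$ is

$$1+w(y,y')\,\#\varphi, \tag{11}$$

where $\#\varphi$ counts satisfying assignments. Write each bit of $(s,z)$ as the parity of three *shares*. The *input bits* of $F$ are $y,y'$ and the shares. Given $(y,y')$, any two shares of a uniformly chosen accepted input are independent and uniform.

The formula $F$ has depth $O(\log L)$. Barrington's theorem [2] provides, in polynomial time, a sequence $\pi_1^0,\dots,\pi_m^0$ of elements of the symmetric group $S_5$. Each is a function of one input bit, and their product is the identity $e$ exactly when $F$ is true. By adding trivial factors, we may assume that $m\ge3$ and that every input bit is read.

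Introduce group-valued variables satisfying

$$\pi_i^j=(r_{i-1}^j)^{-1}\pi_i^{j-1}r_i^j,\qquad r_0^j=r_m^j=e,\qquad\pi_i^4=e\qquad(1\le i\le m,\ 1\le j\le4). \tag{12}$$

We call $i$ the column and $j$ the layer. Each equation is a *constraint*, and each nonconstant group variable is carried by seven binary *wires*. Further constraints compute $\pi_i^0$ from its input bit. Paths of equality constraints distribute the input bits. Every wire joins two constraints, except for four outgoing wires that carry $y$ and $y'$. Orient the wires, with the four outgoing wires pointing outward. The constraints, including the orientations at them, belong to a fixed finite list of types.

**Lemma 7** *Every accepted input extends to the same number of solutions, and a rejected input extends to none. Take a uniform solution with a given accepted input. The joint law of the wires at one or two specified constraints depends on at most one input bit per constraint. This law is computable in polynomial time.*

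*Proof* The variables $r^1,r^2,r^3$ are free and preserve the product of the $\pi_i$. The fourth layer has one solution if this product is $e$, and none otherwise.

Some layer $j\le3$ contains neither specified constraint. Given everything before it, $\pi^j$ is uniform on the sequences with product $e$. So the wires at later constraints are independent of the input and of the earlier layers. The wires at an earlier constraint are functions of one input bit and of the earlier variables $r$.

The same argument applies to any sequence $\pi^0$ with product $e$. To compute the law, fix the at most two relevant entries of $\pi^0$, and complete them to such a sequence. Then count solutions of (12) column by column, keeping the state $(r_i^1,\dots,r_i^4)$. ∎

### C.3 Realization by an Ising Model

We use the following consequence of Cai et al. [7, Definitions 6 and 7 and Lemma 9]. If $d\ge3$ and $(d-1)\tanh\beta>1$, there is $q\in(0,1)$ with the following property. For all $N'$ and $\zeta>0$, there is a zero-field Ising model of size $\mathrm{poly}(N',1/\zeta)$, with couplings $-\beta$ and maximum degree $d$, that has $N'$ *terminals* of degree at most $d-1$. The law of the terminals is

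$$\tfrac12\{Q^+(x)+Q^-(x)\}\{1+\varrho(x)\},\qquad|\varrho|\le\zeta,\qquad\varrho(-x)=\varrho(x),$$

where $Q^\sigma$ makes them independent with mean $q\sigma$. Here we keep only the positive terminals of [7]. The two means are opposite because the zero-field law is invariant under reversing all spins.

We call a copy of this model a *gadget*. We give it an auxiliary *phase* $\sigma$, so that $(\sigma,x)$ has law $\frac12Q^\sigma(x)\{1+\varrho(x)\}$. Take $\zeta=L^{-2}$ and $\gamma=\min\{\beta,\bar h\}$. Weights computed without the factors $1+\varrho$ are called *ideal*.

An edge with coupling $\pm\gamma$ between terminals of two gadgets has ideal weight proportional to $e^{\pm\vartheta\sigma\sigma'}$, where $\tanh\vartheta=q^2\tanh\gamma$. A field $\pm\operatorname{artanh}(q\tanh\gamma)$ on a terminal has ideal weight proportional to $e^{\pm\vartheta\sigma}$. Each terminal will be used at most once.

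**Constraints.** A constraint with allowed set $\mathcal R$ receives one *port* gadget for each of its wires and one *selector* gadget for each $o\in\mathcal R$. Let $z_o\in\{0,1\}$ indicate a positive selector phase, and let $x$ be the vector of port phases. Put

$$\mathcal E=\Big(\sum_oz_o-1\Big)^2+\sum_oz_o\,d_{\rm Hamming}(x,o).$$

This is a nonnegative integer. It vanishes exactly when $x\in\mathcal R$ and only the selector of $x$ is positive. The function $4\mathcal E$ is quadratic in the phases, with integer coefficients. We can therefore realize the ideal weight $e^{-4\vartheta N\mathcal E}$ with $O(N)$ terminals per gadget.

**Wires.** A wire is a chain of $3L$ gadgets between its two ports. Consecutive gadgets, including the ports, are joined by a *bundle* of $N$ edges with coupling $\gamma$. Each of the four outgoing wires ends in an extra gadget. One terminal of that gadget is joined with coupling $\gamma$ to a marked node: $U$ for $y_1,y_2$, and $U'$ for $y'_1,y'_2$. Both marked nodes have field $h$.

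If $\varphi$ is unsatisfiable, we also include the factor $1+a\,\bar u\bar u'$. If it is satisfiable, we do not.

Call the phases *valid* if they are constant along each wire, including its ends, and all $\mathcal E$ vanish. Valid phases correspond bijectively to solutions of the constraint system. At least one solution exists by (11). The terms involving $N$ give all valid phases the same weight, and penalize every other choice by a factor of at most $e^{-2\vartheta N}$. All remaining factors, including the small fields added below, contribute at most a constant factor per gadget. The number of gadgets is polynomial in $L$ and does not depend on $N$. So a polynomial $N=N(L)$ makes invalid phases negligible.

**Cutting the wires.** Divide each wire into three segments of $L$ gadgets. Condition on valid phases and on $(U,U')$. Under the ideal law, different bundles are independent.

Take a segment with phase $\sigma$, and sum over its spins other than those in its two end bundles, whose values we call $x$ and $x'$. The result $K_\sigma(x,x')$ is a composition of $L$ kernels with values in $[1-\zeta,1+\zeta]$.

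We now use Birkhoff's theorem [4]: a positive kernel whose log cross-ratios are at most $\Delta$ contracts Hilbert's projective metric by the factor $\tanh(\Delta/4)$. Here this factor is at most $\zeta$. Hence, with $x_\sigma=(\sigma,\dots,\sigma)$,

$$K_\sigma(x,x')=\frac{K_\sigma(x,x_\sigma)\,K_\sigma(x_\sigma,x')}{K_\sigma(x_\sigma,x_\sigma)}\ e^{O(\zeta^L)}. \tag{13}$$

Apply (13) to one segment of each wire, assigning the denominator to the head of the wire. Up to negligible relative error, the weights now factor into *pieces*. There is one piece for each constraint and one for each outgoing end. The law of a constraint piece depends only on its type, the values of its wires and the positions of its cuts. The law of an outgoing piece depends only on its cut and on $(U,Y_i)$ or $(U',Y_i')$.

**Equalizing the weights.** Cut every wire at its middle segment. Put a small field $h_o$ on an unused terminal of each selector, and define $\lambda_o$ by $\tanh\lambda_o=q\tanh h_o$. The log weight of the piece at the pattern $o$ is

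$$c(\lambda)+2\lambda_o+r_o(\lambda),$$

where $c(\lambda)$ does not depend on $o$, and $r_o$ is continuous with $|r_o|\le CL\zeta$. Brouwer's theorem gives a fixed point of $\lambda\mapsto-r(\lambda)/2$ with entries $O(1/L)$. At this point all allowed patterns have equal weight. The choice depends only on $L$ and the type.

An outgoing piece has no fields, so it is invariant under reversing all signs, including those of $(U,Y_i)$. Its weight is therefore proportional to $1+\rho UY_i$, where $\rho=q\tanh\gamma+O(1/L)$. This $\rho$ depends only on $L$, and it is the value used in Sect. C.1. By the same symmetry, for any position of the cut, the conditional mean of a spin in this piece is an odd function of $(U,Y_i)$. An odd function of two signs is linear.

The model belongs to $\mathcal I(d,\beta,\alpha,\bar h)$ with $\alpha=\min\{\gamma,J_0\}$, provided that $a$ is small and $L$ is large. The marked nodes have degree at most three, and $L\le p\le\mathrm{poly}(L)$.

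### C.4 Computing the Moments

By (11) and the preceding construction, the law of $(U,Y,U',Y')$ is negligibly far from $Q_1$ if $\varphi$ is unsatisfiable, and from $Q_2$ if it is satisfiable. Given these variables, the wire values form a uniform solution, again up to negligible error. So $U,U'$ and the input bits have the same first and second moments in the two cases, up to negligible error.

Take any two nodes of the Ising model. Cut each wire at a segment that contains neither. Consider the conditional expectation of the product of their spins, given $U,U'$ and the input bits. Up to negligible error, it has one of the following forms.

- If both nodes lie in constraint pieces, Lemma 7 shows that it is a function of at most two input bits.
- If exactly one lies in a constraint piece, it is a linear function times a function of one input bit.
- Otherwise it is a product of two linear functions, or a function of a single pair such as $(U,Y_i)$.

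In each case it is a polynomial of degree at most two in $U,U'$ and the input bits, coded as signs. Its expectation is therefore the same under $Q_1$ and $Q_2$. First moments are handled in the same way.

These expectations can be computed in polynomial time from $\varphi$ and an advice string that depends only on $L$. The advice lists the gadget size, the table $w$, the moments of $Q_1$, and the conditional first and second moments within each kind of piece, to $L$ bits. There are boundedly many kinds of pieces, each of polynomial size. Lemma 7 supplies the remaining averages.

The resulting error is $\mathrm{poly}(L)2^{-L}$, which is at most $\exp(-p^c)$ for a small constant $c>0$. A recovery algorithm applied to these moments reveals whether $U$ and $U'$ are adjacent, and hence whether $\varphi$ is satisfiable. Amplifying its success probability and fixing its random bits gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
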